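\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}

\title{Unique Strong Optimal Controls at Almost Every Initial State for Degenerate Regime-Switching Diffusions with Strongly Convex Variance Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markovian regime-switching diffusions with control in both the drift and the diffusion coefficient. The diffusion may be degenerate, and no convexity in the state is required. We assume that the control set is compact, that the data are Lipschitz with Lipschitz state derivatives, that the control acts on the noise through a uniformly invertible factor, and that the second order Hamiltonian grows quadratically away from its minimizer. The last condition holds if the control set is convex, the drift and the variance are affine in the control, and the running cost is strongly convex in it. We prove that for almost every initial state there is exactly one optimal control, that it is adapted to the driving noise, and that every minimizing sequence converges to it. At these initial states we also obtain a pointwise necessary and sufficient condition of optimality. Where the weak stochastic maximum principle of Li and Zheng applies, its solution of least cost is then optimal, without concavity of the Hamiltonian.
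\end{abstract}

\section{Introduction}
Stochastic control problems are usually solved by dynamic programming or by the stochastic maximum principle (SMP); see \cite{FS,YZ}. Peng \cite{Peng} proves the necessary SMP for systems with a controlled diffusion coefficient. Donnelly \cite{Don} proves a sufficient SMP for regime-switching diffusions. Li and Zheng \cite{LZ} show in the same model that an optimal control is a stationary point of the first order Hamiltonian, and that this weak SMP is sufficient when the Hamiltonian is jointly concave and the terminal cost is convex. For other problems they proceed as in finite dimensional optimization, by listing the stationary points first. In finite dimensions the best stationary point is optimal as soon as Weierstrass's theorem provides a minimizer. In the strong formulation, where controls are adapted to the given noise, the corresponding compactness is missing. Accordingly, optimality in the two nonconcave examples of \cite{LZ} is checked by separate computations. The purpose of this paper is to prove an existence theorem in the strong formulation.

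Much is known about existence. Kushner \cite{Kus}, El Karoui--Nguyen--Jeanblanc-Picqu\'e \cite{ENJ} and Haussmann--Lepeltier \cite{HL} obtain optimal controls for degenerate diffusions on a probability space that is part of the solution; see also the survey \cite{Bor}. Such controls may need randomness that the driving noise does not contain. Strong optimal controls are known to exist for linear dynamics with convex costs \cite[Chapter 2]{YZ}, and when the value function is smooth enough to give a regular feedback, as happens under uniform ellipticity \cite{FS} or suitable convexity \cite{FSW}. The closest earlier result known to us is that of Cardaliaguet and Souganidis \cite[Section 2]{CS}. They construct optimal trajectories in a fixed filtration, from almost every initial point, for nonconvex problems with random costs. In their setting the noise is additive, the control is the drift, and the Hamiltonian has a special quadratic form. We are not aware of a comparable result with a controlled diffusion coefficient.

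The difficulty with such a coefficient is that the optimal feedback depends on the second derivatives of the value function. In a degenerate nonconvex problem these are in general only measures. The feedback then enters the diffusion coefficient of the closed-loop equation, where irregularity easily destroys strong solvability. Example \ref{ex:sticky} is a smooth problem in which this happens on a half-line of initial states.

The main contribution of this paper is that strong existence and uniqueness nevertheless hold for almost every initial state under two structural conditions. The control may reshape the noise but may not switch it off, and the problem is strongly convex in the control when the noise is measured by its variance. The data are Lipschitz with Lipschitz state derivatives, and the control set is compact. We require no ellipticity, no bracket condition, no constant rank, no convexity in the state and no restriction on the horizon.

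The proof has three steps. Firstly, a bound on the second differences of the value function at the initial point propagates along every near-optimal trajectory. On scale $r$, such a bound limits the distance between two near-optimal controls to $O(r)$ in mean square while their states stay within distance $r$. This is critical for a controlled diffusion coefficient, since it allows the states to separate by $r$ in an arbitrarily short time. Secondly, we improve $O(r)$ to $o(r)$ on short time windows. The tool is an Evans--Krylov estimate along the noise directions for the degenerate Bellman system. Lastly, two trajectories that separate must cross many scales, most of them quickly, and the second step makes this improbable.

Several ideas are borrowed. Forward propagation of a proximal subgradient is known in deterministic control \cite{CF}. Translations combined with strong convexity give Sobolev estimates in first order mean field games \cite{GM,PS}. Counting scales is in the spirit of \cite{CJ,CD}. We also use Caffarelli's perturbation method \cite{Caf} and Krylov's shaking of coefficients \cite{Kry00}. First order regularity of value functions along the noise directions is proved in \cite{FFR}.

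Section 2 formulates the problem and the assumptions. Section 3 states the existence theorem (Theorem \ref{thm:exist}) and the necessary and sufficient condition (Theorem \ref{thm:verif}). Section 4 contains examples. Section 5 establishes the estimates, Section 6 proves the main theorems, and Section 7 concludes.

\section{Problem Formulation}
Let $(\Omega,\mathcal F,\{\mathcal G_t\},\PP)$ satisfy the usual conditions. It carries an adapted $m$-dimensional Brownian motion $W$ and an adapted right continuous Markov chain $\alpha$, with values in $I=\{1,\dots,d\}$, generator $(q_{ij})$ and $\alpha(0)=i_0$. Conditionally on $\mathcal G_t$, the processes $W(t+\cdot)-W(t)$ and $\alpha(t+\cdot)$ are assumed to be an independent Brownian motion and chain, the latter started at $\alpha(t)$. Let $\{\mathcal F_t\}$ be the augmented filtration generated by $W$ and $\alpha$. The choice $\mathcal G_t=\mathcal F_t$ is the setting of \cite{LZ}. We write $E_\tau=E[\,\cdot\,|\mathcal G_\tau]$.

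Let $U\subset\R^k$ be nonempty and compact. A control is \emph{admissible} if it is $U$-valued and $\{\mathcal G_t\}$-previsible, and \emph{strong} if it is also $\{\mathcal F_t\}$-previsible. Controls that agree $dt\otimes d\PP$-a.e.\ are identified. The state equation and the cost are
\begin{gather}
dx(t)=b(t,x(t),u(t),\alpha(t-))dt+\sigma(t,x(t),u(t),\alpha(t-))dW(t),\quad x(0)=x_0\in\R^n,\label{state}\\
J(u)=E\Big[\int_0^T f(t,x(t),u(t),\alpha(t))dt+h(x(T),\alpha(T))\Big].\label{cost}
\end{gather}
For $z=(t,x,i)$ we write $\varphi(z,u)=\varphi(t,x,u,i)$, and along a trajectory we put $z(t)=(t,x(t),\alpha(t))$. Matrices carry the operator norm, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. The second order Hamiltonian is
\[
G(z,u,p,M)=f(z,u)+p\cdot b(z,u)+\tfrac12\tr\big(\sigma\sigma^\intercal(z,u)M\big).
\]
We make the following assumptions, for some constant $L$.
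\begin{enumerate}
\item[\textbf{(A1)}] Each of $\varphi=b,\sigma,f,h$ is differentiable in $x$, and
\begin{gather*}
|\varphi(t,0,u,i)|+|\varphi_x(t,x,u,i)|\le L,\qquad |\varphi_x(t,x,u,i)-\varphi_x(t,x',u,i)|\le L|x-x'|,\\
|\varphi(t,x,u,i)-\varphi(t',x,u',i)|\le L(1+|x|)(|t-t'|+|u-u'|).
\end{gather*}
\item[\textbf{(A2)}] $\sigma(z,u)=\gamma(z)\Sigma(z,u)$, where $\gamma$ is an $n\times m$ matrix and $\Sigma$ is a Borel, invertible $m\times m$ matrix with
\[
|\Sigma|+|\Sigma^{-1}|\le L,\qquad |\Sigma(z,u)-\Sigma(z,u')|\le L|u-u'|.
\]
\item[\textbf{(A3)}] For every $R$ there is $\kappa>0$ with the following property. For all $z$, all $|p|\le R$ and all symmetric $M$, there is $\hat u\in U$ such that
\[
G(z,u,p,M)\ge G(z,\hat u,p,M)+\kappa|u-\hat u|^2\quad\text{for all }u\in U.
\]
\end{enumerate}

\begin{remark}
Assumption (A2) places no condition on the rank of $\gamma$, which may vary with $(t,x,i)$ and may be zero. Fix $u_0\in U$. Replacing $\gamma$ by $\sigma(z,u_0)$ and $\Sigma$ by $\Sigma(z,u_0)^{-1}\Sigma(z,u)$, we may and do assume that $\gamma$ satisfies the bounds in (A1). Assumption (A3) holds if $U$ is convex, $b$ and $\sigma\sigma^\intercal$ are affine in $u$, and $f-\kappa|u|^2$ is convex in $u$. The minimizer in (A3) is unique, and hence continuous in $(z,p,M)$.
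\end{remark}

\noindent\textbf{Problem (S)} Minimize \eqref{cost} over all admissible controls.

\medskip
Let $V(t,x,i)$ be the infimum of the cost over strong controls for the system started at time $t$ from $(x,i)$, and put $v(x)=V(0,x,i_0)$. By Lemma \ref{lem:sub} below, the gap
\[
\epsilon(u):=J(u)-v(x_0)
\]
is nonnegative for every admissible $u$. Thus $v(x_0)$ is the value of Problem (S). Second differences are denoted by
\[
\Delta_yV(z)=V(t,x+y,i)+V(t,x-y,i)-2V(t,x,i).
\]

\begin{definition}
The initial state $x_0$ is \emph{regular} if there is $\Lambda<\infty$ such that $v(x_0+a)+v(x_0-a)-2v(x_0)\ge-\Lambda|a|^2$ for all $a\in\R^n$.
\end{definition}

\section{Existence and Characterization of the Optimal Control}

\begin{theorem}[Strong existence and uniqueness]\label{thm:exist}
Let (A1)--(A3) hold.
\begin{enumerate}
\item[(i)] Lebesgue almost every $x_0$ is regular. So is every $x_0$ at which $\gamma(0,x_0,i_0)$ has rank $n$.
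\item[(ii)] If $x_0$ is regular, Problem (S) has exactly one optimal control $\bar u$, and $\bar u$ is strong. Every sequence of admissible controls with $J(u_j)\to v(x_0)$ converges to $\bar u$ in $L^2(\Omega\times[0,T])$.
\item[(iii)] If $x_0$ is regular and $\bar x$ is the optimal state, then for every $T'<T$ and $\nu>0$ there is $C$ such that every admissible pair $(x,u)$ satisfies
\[
\PP\Big(\sup_{t\le T'}|x(t)-\bar x(t)|>C\sqrt{\epsilon(u)}\Big)\le\nu .
\]
\end{enumerate}
\end{theorem}

To describe $\bar u$, let $\mathcal Z$ be the set of points $z=(t,x,i)$ with $t<T$ at which
\[
V(t,x+y,i)=V(z)+V_x(z)\cdot y+O(|y|^{3/2})\quad\text{as }y\to0
\]
for some vector $V_x(z)$. Membership in $\mathcal Z$ asks only for a first order expansion.

\begin{theorem}[Necessary and sufficient condition]\label{thm:verif}
Let (A1)--(A3) hold.
\begin{enumerate}
\item[(i)] For every $z\in\mathcal Z$ there is a symmetric matrix $M(z)$ such that
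\[
\lim_{\rho\to0}\rho^{-2}\Delta_{\rho y}V(z)=M(z)y\cdot y\quad\text{for all $y$ in the range of }\gamma(z).
\]
The minimizer $\mathbf u(z)$ of $G(z,\cdot,V_x(z),M(z))$ does not depend on the choice of $M(z)$ and is a Borel function on $\mathcal Z$.
\item[(ii)] Let $x_0$ be regular. An admissible pair $(x,u)$ is optimal if and only if
\begin{equation}\label{nsc}
z(t)\in\mathcal Z\quad\text{and}\quad u(t)=\mathbf u(z(t)),\qquad\text{a.e. }t\in[0,T],\ \PP\text{-a.s.}
\end{equation}
Hence the closed-loop equation with feedback $\mathbf u$ has exactly one solution from $x_0$ that lies in $\mathcal Z$ almost everywhere, and this solution is adapted to $\{\mathcal F_t\}$.
\end{enumerate}
\end{theorem}

We next return to the weak SMP. Put $H=-f+b\cdot p+\tr(\sigma^\intercal q)$. Call an admissible control a \emph{weak extremal} if
\[
0\in\partial_u(-H)(z(t),u(t),p(t),q(t))+N_U(u(t)),\qquad\text{a.e. }t,\ \PP\text{-a.s.}
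\]
Here $\partial_u$ and $N_U$ are Clarke's gradient and normal cone. The pair $(p,q)$ comes from the adjoint equation $dp=-H_x\,dt+q\,dW+d\mathcal M$, $p(T)=-h_x(x(T),\alpha(T))$, in which $\mathcal M$ is a stochastic integral against the martingales of the chain. Theorem 3.1 of \cite{LZ} states that every optimal control is a weak extremal when $\mathcal G_t=\mathcal F_t$, $U$ is convex, and the data satisfy the assumptions of \cite[Section 2]{LZ}. Combining it with Theorem \ref{thm:exist}(ii) gives the following.

\begin{corollary}
Let (A1)--(A3) and the hypotheses of \cite[Theorem 3.1]{LZ} hold, and let $x_0$ be regular. Then weak extremals exist, exactly one of them has least cost, and that one is optimal. In particular, if there is only one weak extremal, it is optimal.
\end{corollary}

\begin{remark}
The exceptional set cannot be removed from the uniqueness statement. Take $n=T=1$, $U=[-1,1]$, $b=u$, $\sigma=0$, $f=u^2/2$ and $h=-2\sqrt{1+x^2}$. From $x_0=0$ both $u\equiv1$ and $u\equiv-1$ are optimal. The exponent $1/2$ in Theorem \ref{thm:exist}(iii) cannot be improved, as the same system with $h=0$ shows.
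\end{remark}

\section{Examples}
\subsection{Problems Covered by the Theorems}

\begin{example}[Control of a covariance matrix]
Let $u=(u',u'')$ range over a compact convex set, where $u'$ is a vector and $u''$ is a positive definite $m\times m$ matrix. Consider
\[
dx=\big(b_0(x,\alpha)+b_1(x,\alpha)u'\big)dt+\gamma(x,\alpha)\sqrt{u''}\,dW .
\]
Let $b_0,b_1,\gamma$ have bounded Lipschitz derivatives. Let $f,h$ satisfy (A1), with $f$ uniformly strongly convex in $u$. Then (A1)--(A3) hold. The columns of $\gamma$ are arbitrary vector fields.

A special case is the pricing of an Asian option under penalized volatility uncertainty:
\[
dx_1=c_1(\alpha)x_1\,dt+c_2(\alpha)x_1\sqrt u\,dW,\qquad dx_2=x_1\,dt,\qquad u\in[u_-,u_+],\quad u_->0 .
\]
Here $f=(u-1)^2$, and $h$ is any function with a bounded Lipschitz gradient, such as a smoothed butterfly payoff. For almost every initial state the worst-case volatility is unique and is a function of the driving noise.
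\end{example}

\subsection{Problems without an Optimal Control}
Both examples below have a single regime and satisfy (A1).

\begin{example}[Convexity in the volatility is not enough]
Let $U=[1,2]$ and
\[
dx_1=(u-\tfrac32)dt,\qquad dx_2=u\sqrt{1+x_2^2}\,dW,\qquad f=\sqrt{1+x_1^2}+2u^2-(u-\tfrac32)^2 .
\]
Let $h=h(x_2)$ with $h'=-4\arctan x_2$. Then (A2) holds, $b$ and $\sigma$ are affine in $u$, and $f$ is strongly convex in $u$. It\^o's formula gives
\[
J(u)=h(x_2(0))+E\int_0^T\Big(\sqrt{1+x_1^2}-(u-\tfrac32)^2\Big)dt .
\]
We have $|x_1(t)|\ge(|x_1(0)|-t/2)^+$ and $|u-\frac32|\le\frac12$. Rapid switching between $1$ and $2$ approaches equality in both bounds. If $|x_1(0)|<T/2$, the two equalities are incompatible, so no optimal control exists. Thus (A3) cannot be replaced by strong convexity of $f$ with $b$ and $\sigma$ affine.
\end{example}

\begin{example}[A weak optimum but no strong one]\label{ex:sticky}
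Let $\psi$ be smooth with bounded derivatives, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Take $U=[0,1]$, $x_0\ge0$, $h=0$ and
\[
dx=(1-u^2)dt+u\,dW,\qquad f=(1-u^2)\psi(x)+u^2\psi(-x).
\]
The triple $(b,\sigma^2,f)$ is affine in $u^2$, so the convexity condition of the weak existence theory holds. The Lipschitz feedback $u=\min(1,x^+/c)$ costs at most $T\sup_{[0,c]}\psi$, so $v(x_0)=0$.

Zero cost forces $u=1$ on $\{x>0\}$ and $u=0$ on $\{x<0\}$. The occupation formula forces $u=0$ a.e.\ on $\{x=0\}$. Hence $x\ge0$ and
\[
dx=1_{\{x=0\}}dt+1_{\{x>0\}}dW .
\]
This is the equation of sticky Brownian motion. It has a weak solution, which ceases to be a function of $W$ once it has reached $0$ \cite{EP,War}. So for every $x_0\ge0$ an optimal control exists in a larger filtration, but no strong control is optimal. Both (A2) and (A3) fail here.
\end{example}

\section{Preliminary Results}
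Assumptions (A1)--(A3) are in force from now on. The letter $C$ denotes a constant that may change from line to line and never depends on the control.

\subsection{Moment Estimates and the Value Function}
Let $\tau$ be a stopping time and $\eta>0$, with $\tau+\eta\le T$. Let $x$ solve \eqref{state} on $[\tau,\tau+\eta]$ with control $u$. Let $x^y$ be the solution with the same control started from $x(\tau)+y$. Let $\Phi^y$ be the fundamental matrix of the equation linearized along $x^y$, with $\Phi^y(\tau)=\mathrm{Id}$. Fix $l\ge2$ and put $\|X\|=(E_\tau\sup_{[\tau,\tau+\eta]}|X|^l)^{1/l}$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{mom}
\begin{gathered}
\|x-x(\tau)\|\le C\sqrt\eta\,(1+|x(\tau)|),\qquad \|\Phi^y-\mathrm{Id}\|+\|(\Phi^y)^{-1}-\mathrm{Id}\|\le C\sqrt\eta,\\
\|x^y-x^{y'}\|\le C|y-y'|,\qquad \|\Phi^y-\Phi^{y'}\|\le C\sqrt\eta\,|y-y'|,\\
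\|x^{y'}-x^y-\Phi^y(y'-y)\|\le C\sqrt\eta\,|y-y'|^2 .
\end{gathered}
\end{equation}
These bounds also hold conditionally on the path of $\alpha$, and for $\mathcal G_\tau$-measurable $y,y'$. They imply, for $\varphi=f,h$ with the other arguments fixed,
\begin{equation}\label{sym}
\|x^y+x^{-y}-2x\|\le C\sqrt\eta\,|y|^2,\qquad \|\varphi(x^y)+\varphi(x^{-y})-2\varphi(x)\|\le C|y|^2 .
\end{equation}
By \eqref{mom} with $l>n$ and Kolmogorov's criterion (see \cite[Chapter 4]{Kun}), $x^y(t)$ has a version that is continuous in $(t,y)$ and $C^1$ in $y$, with derivative $\Phi^y(t)$. Moreover
\begin{equation}\label{flow}
\Psi:=\sup_{\tau\le t\le\tau+\eta,\ |y|\le1}|\Phi^y(t)-\mathrm{Id}|\quad\text{satisfies}\quad E\Psi^2\le C\eta .
\end{equation}

\begin{lemma}\label{lem:V}
There is $C_0$ such that $V(t,\cdot,i)$ is $C_0$-Lipschitz, $V(t,\cdot,i)-C_0|\cdot|^2$ is concave, and
\[
|V(t,x,i)-V(t',x,i)|\le C_0(1+|x|^2)|t-t'| .
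\]
For $t\le t'\le T$ and the system started at time $t$ from $(x,i)$,
\begin{equation}\label{dpp}
V(t,x,i)=\inf_{u\text{ strong}}E\Big[\int_t^{t'}f(z(s),u(s))ds+V(z(t'))\Big].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{mom} and \eqref{sym}, the first two properties hold for the cost of each fixed control, uniformly in the control. They pass to the infimum.

After a time shift, $V(t+s,x,i)$ is the value of a problem on $[t,T-s]$ whose coefficients differ from the original ones by at most $Ls(1+|x|)$. On $[t,T-s]$ this changes the state, and the cost, by $O(s(1+|x|))$ in mean. The interval $[T-s,T]$ changes the expected cost by $O(s(1+|x|^2))$, because $h_x$ is Lipschitz and a jump of $\alpha$ there has probability $O(s)$. This proves the third property.

Equation \eqref{dpp} is the usual dynamic programming principle \cite{APW,YZ}. One inequality follows by conditioning at time $t'$. The other follows by pasting near-optimal controls over a fine countable partition of $\R^n\times I$, since the costs are Lipschitz in the initial state uniformly in the control.
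\end{proof}

The function $g_z(y)=2C_0|y|^2-\Delta_yV(z)$ is even, convex and nonnegative. For $\rho>0$ and $0\le r\le1$, put
\[
\Theta(z,\rho)=\sup_{|y|\le\rho}g_z(y),\qquad \Theta^*(z,r)=\sup_{r\le\rho\le1,\ \rho>0}\rho^{-3/2}\,\Theta(z,\rho).
\]
Convexity of $g_z$ gives
\begin{equation}\label{lipdelta}
|\Delta_yV(z)-\Delta_{y'}V(z)|\le\big(\rho^{-1}\Theta(z,2\rho)+4C_0\rho\big)|y-y'|,\qquad y,y'\in B_\rho .
\end{equation}
Let $p$ be a supergradient of $V(t,\cdot,i)$ at $x$. The function $y\mapsto V(z)+p\cdot y+C_0|y|^2-V(t,x+y,i)$ is nonnegative, and its values at $y$ and $-y$ add up to $g_z(y)$. Hence
\begin{equation}\label{first}
|V(t,x+y,i)-V(z)-p\cdot y|\le\Theta(z,\rho)+C_0\rho^2,\qquad y\in B_\rho .
\end{equation}
In particular $\mathcal Z=\{z:t<T,\ \Theta^*(z,0)<\infty\}$, and this is a Borel set.

\subsection{Smooth Subsolutions}
\begin{lemma}\label{lem:sub}
There is $\kappa>0$, and for each $\mu\in(0,1]$ a continuous $U$-valued function $\hat u_\mu(z)$, with the following property. For all stopping times $\tau\le\tau'\le T$, every admissible $u$ and every solution of \eqref{state} started at time $\tau$ from a square integrable state,
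\begin{equation}\label{regret}
\begin{split}
\kappa E_\tau\int_\tau^{\tau'}|u(t)-\hat u_\mu(z(t))|^2dt\le{}& E_\tau\Big[\int_\tau^{\tau'}f(z(t),u(t))dt+V(z(\tau'))\Big]-V(z(\tau))\\
&+C\mu(1+|x(\tau)|^2).
\end{split}
\end{equation}
In particular, $\int_0^tf(z(s),u(s))ds+V(z(t))$ is a submartingale.
\end{lemma}
\begin{proof}
We use the shaking method of \cite{Kry00}. Extend the coefficients to all $t\in\R$ by their values at $0$ and $T$. Let $V^\mu$ be the value function on $[-\mu,T]$ of the problem with coefficients $\varphi(t+e_0,x+e,u,i)$ for $\varphi=b,\sigma,f$, where $(e_0,e)\in[0,\mu]\times B_\mu$ is an additional control. Lemma \ref{lem:V} applies to $V^\mu$ uniformly in $\mu$, and $|V^\mu-V|\le C\mu(1+|x|)$.

Apply \eqref{dpp} to $V^\mu$ with a constant control $(u,e_0,e)$. It shows that $\phi(t,x,i)=V^\mu(t-e_0,x-e,i)$ satisfies
\begin{equation}\label{subineq}
\phi(t,x,i)\le E\Big[\int_t^{t'}f(z(s),u)ds+\phi(z(t'))\Big]
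\end{equation}
along the original system with the constant control $u$. Average over $(e_0,e)$ with a smooth density compactly supported in the interior of $[0,\mu]\times B_\mu$. The result is a smooth function $\phi^\mu$ that satisfies \eqref{subineq} and
\begin{equation}\label{phibounds}
|\phi^\mu-V|\le C\mu(1+|x|^2),\quad|\phi^\mu_t|\le C(1+|x|^2),\quad|\phi^\mu_x|\le C,\quad-\frac C\mu\mathrm{Id}\le\phi^\mu_{xx}\le C\,\mathrm{Id}.
\end{equation}
Letting $t'\downarrow t$ in \eqref{subineq} gives
\begin{equation}\label{subsol}
\phi^\mu_t(z)+\sum_jq_{ij}\phi^\mu(t,x,j)+G(z,u,\phi^\mu_x(z),\phi^\mu_{xx}(z))\ge0\quad\text{for all }u\in U.
\end{equation}
Let $\hat u_\mu(z)$ minimize the left side. By (A3), the left side is at least $\kappa|u-\hat u_\mu(z)|^2$, with $\kappa$ independent of $\mu$. It\^o's formula and \eqref{phibounds} now give \eqref{regret}. The last assertion follows by letting $\mu\to0$.
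\end{proof}

\subsection{Second Differences along Near-Optimal Trajectories}
\begin{lemma}\label{lem:prop}
Let $x_0$ be regular. There is $C$ such that, for every admissible $u$, every stopping time $\tau\le T$, every $A>0$ and every $r\ge\sqrt{\epsilon(u)}$,
\begin{align}
\PP\big(\Theta(z(\tau),r)>Ar^2\big)&\le CA^{-1/2}\quad\text{if }r>0,\label{prop1}\\
\PP\big(\Theta^*(z(\tau),r)>A\big)&\le CA^{-1/2}\quad\text{if }r\le1 .\label{prop2}
\end{align}
\end{lemma}
\begin{proof}
We may assume $A\ge1$. Let $x^{\pm a}$ be the states started at time $0$ from $x_0\pm a$ with the same control $u$, and let $z^{\pm a}$ be the corresponding triples. By the submartingale property,
\begin{align*}
E\Big[\int_0^\tau f(z^{\pm a},u)dt+V(z^{\pm a}(\tau))\Big]&\ge v(x_0\pm a),\\
E\Big[\int_0^\tau f(z,u)dt+V(z(\tau))\Big]&\le v(x_0)+\epsilon(u).
\end{align*}
Subtract the first two inequalities from twice the third. Use regularity and \eqref{sym}, and replace $x^{\pm a}(\tau)$ by $x(\tau)\pm\Phi^0(\tau)a$ by means of \eqref{mom}. This gives
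\[
E\,g_{z(\tau)}(\Phi^0(\tau)a)\le2\epsilon(u)+C|a|^2 .
\]
Let $D\ge1$. On the event $\{|\Phi^0(\tau)^{-1}|\le D\}$, the ball $B_r$ lies in the convex hull of the points $\pm\sqrt n\,Dr\,\Phi^0(\tau)e_j$, $1\le j\le n$. Since $g_{z(\tau)}$ is even, convex and nonnegative,
\[
E\big[\Theta(z(\tau),r);\ |\Phi^0(\tau)^{-1}|\le D\big]\le CD^2r^2 .
\]
So the probability in \eqref{prop1} is at most $CD^2/A+C/D^2$. Take $D=A^{1/4}$.

The function $\Theta$ is nondecreasing in $\rho$. Hence the event in \eqref{prop2} implies that $\Theta(z(\tau),2^{-j})>2^{-3/2}A\,2^{j/2}\,4^{-j}$ for some $j\ge0$ with $2^{-j}\ge r$. Summing \eqref{prop1} over these $j$ proves \eqref{prop2}.
\end{proof}

\subsection{Expansion along the Noise Directions}
Let $R\ge1$, $\rho_0=R^{-1/2}$ and $0\le r\le\rho_0$. Call $z=(t,x,i)$ \emph{$(R,r)$-good} if
\[
|x|\le R,\qquad t\le T-1/R,\qquad\Theta^*(z,r)\le R .
\]
In this subsection constants may depend on $R$, but not on $z$ or $r$. For a good point $z$, fix a supergradient $p$ of $V(t,\cdot,i)$ at $x$, write $\gamma=\gamma(z)$, and define
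\begin{gather*}
\tilde V(s,y)=V(t+s,x+y,i)-V(z)-p\cdot y,\qquad\hat V(s,\xi)=\tilde V(s,\gamma\xi),\quad\xi\in\R^m,\\
\ell(u)=f(z,u)+p\cdot b(z,u)+\sum_jq_{ij}V(t,x,j),\\
F(N)=\min_{u\in U}\big\{\ell(u)+\tfrac12\tr\big(\Sigma\Sigma^\intercal(z,u)N\big)\big\}.
\end{gather*}
By (A2), $F$ is concave and uniformly elliptic on symmetric $m\times m$ matrices, whatever the rank of $\gamma$. Put $Q_\rho=[0,\rho^2]\times B_\rho\subset\R\times\R^m$.

\begin{lemma}\label{lem:freeze}
Let $z$ be $(R,r)$-good and let $\rho\in[r,\rho_0]$, $\rho>0$. Then, for $0\le s\le\rho^2$ and all $y,y'$,
\begin{equation}\label{lip}
|\tilde V(s,y)-\tilde V(s,y')|\le C(\rho+|y|+|y'|)^{1/2}|y-y'| .
\end{equation}
Let $(s,\xi)\in Q_\rho$ and $t'=t+\rho^2$. Let $X$ be the state started at time $t+s$ from $(x+\gamma\xi,i)$ with any admissible control $u$, and put $\xi^*=\xi+\int_{t+s}^{t'}\Sigma(z,u(\theta))dW(\theta)$. Then
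\begin{equation}\label{freeze}
\begin{split}
E\Big[\int_{t+s}^{t'}&f(\theta,X,u,\alpha)d\theta+V(t',X(t'),\alpha(t'))\Big]\\
&=V(z)+p\cdot\gamma\xi+E\Big[\int_{t+s}^{t'}\ell(u)d\theta+\hat V(\rho^2,\xi^*)\Big]+O(\rho^{5/2}).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $\varrho\in[\rho,1]$. By \eqref{first} and the Lipschitz bound in time, $|\tilde V(s,\cdot)|\le C\varrho^{3/2}$ on $B_\varrho$. By semiconcavity, $\tilde V(s,\cdot)$ is then $C\varrho^{1/2}$-Lipschitz on $B_{\varrho/2}$. Take $\varrho=2(\rho+|y|+|y'|)$ if this is at most $1$, and use the global Lipschitz bound otherwise. This proves \eqref{lip}.

Condition on the path of $\alpha$. Then $\sup|X-x|$ and $\xi^*$ are $O(\rho)$ in every $L^l$. The chain jumps in $[t+s,t']$ with probability $O(\rho^2)$. If it does not jump, then
\[
X(t')-x-\gamma\xi^*=\int b(\theta,X,u,i)d\theta+\int\big(\sigma(\theta,X,u,i)-\sigma(z,u)\big)dW
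\]
is $O(\rho^2)$ in every $L^l$. With Lemma \ref{lem:V} and \eqref{lip}, these facts give
\begin{align*}
E\int f(\theta,X,u,\alpha)d\theta&=E\int f(z,u)d\theta+O(\rho^3),\\
E\big[p\cdot(X(t')-x)\big]&=p\cdot\gamma\xi+E\int p\cdot b(z,u)d\theta+O(\rho^3),\\
E\big[V(t',X(t'),\alpha(t'))-V(t',X(t'),i)\big]&=(\rho^2-s)\sum_jq_{ij}V(t,x,j)+O(\rho^3),\\
E\,\tilde V(\rho^2,X(t')-x)&=E\,\hat V(\rho^2,\xi^*)+O(\rho^{5/2}).
\end{align*}
Adding the four identities and $V(z)$ yields \eqref{freeze}.
\end{proof}

We recall the Evans--Krylov theorem \cite{Eva,Kry82}, in the form for viscosity solutions given in \cite{Wan}, with time reversed.

\begin{theorem}\label{thm:EK}
Let $F_0$ be a concave function of symmetric $m\times m$ matrices, with $F_0(0)=0$ and $c^{-1}\tr N'\le F_0(N+N')-F_0(N)\le c\tr N'$ for all $N$ and all $N'\ge0$. There are $\bar\beta\in(0,1)$ and $C_1$, depending only on $m$ and $c$, with the following property. Let $w$ be continuous on $(-\infty,\rho^2]\times\R^m$ and a viscosity solution of $w_s+F_0(w_{\xi\xi})=0$ for $s<\rho^2$. Then $w$ is a classical solution there. Its Taylor polynomial $P$ at the origin, of degree two when $s$ counts twice, satisfies
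\[
\sup_{Q_{\theta\rho}}|w-P|\le C_1\theta^{2+\bar\beta}\sup_{Q_\rho}|w|,\qquad0<\theta\le\tfrac12 .
\]
\end{theorem}

Take $c$ from (A2), and fix $\beta=\min(\bar\beta/2,1/2)$.

\begin{lemma}\label{lem:exp}
If $z$ is $(R,r)$-good, there is a polynomial
\begin{equation}\label{poly}
P(s,\xi)=c_0+c_1\cdot\xi-F(N)s+\tfrac12N\xi\cdot\xi
\end{equation}
such that $\sup_{Q_\rho}|\hat V-P|\le C\rho^{2+\beta}$ for all $\rho\in[r,\rho_0]$.
\end{lemma}
\begin{proof}
Let $\rho\in[r,\rho_0]$, $\rho>0$. Let $w^\rho$ be the value function of the problem with dynamics $d\xi=\Sigma(z,u)dW$, running cost $\ell(u)$, horizon $\rho^2$ and terminal cost $\hat V(\rho^2,\cdot)$. It is a viscosity solution of $w_s+F(w_{\xi\xi})=0$. It is unchanged if the controls may also depend on the independent process $\alpha$ \cite[Chapters IV--V]{FS}. Taking the infimum in \eqref{freeze} and using \eqref{dpp}, we get
\begin{equation}\label{approx}
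\sup_{Q_\rho}|\hat V-w^\rho|\le C\rho^{5/2}.
\end{equation}

Choose $\theta\le1/2$ with $C_1\theta^{2+\bar\beta}\le\frac12\theta^{2+\beta}$, and put $\rho_j=\theta^j\rho_0$. As long as $\rho_j\ge r$, we construct polynomials $P_j$ of the form \eqref{poly} with
\[
\sup_{Q_{\rho_j}}|\hat V-P_j|\le D\rho_j^{2+\beta}.
\]
Here $D$ is a large constant depending on $R$. Start with $P_0=-F(0)s$. Suppose that $P_j$ has been found, with Hessian $N_j$. Then $w^{\rho_j}-P_j$ solves the equation of Theorem \ref{thm:EK} with $F_0=F(N_j+\cdot)-F(N_j)$. Let $P_{j+1}$ be the Taylor polynomial of $w^{\rho_j}$ at the origin. It has the form \eqref{poly}, because $w^{\rho_j}$ is a classical solution. By Theorem \ref{thm:EK} and \eqref{approx},
\[
\sup_{Q_{\rho_{j+1}}}|\hat V-P_{j+1}|\le\tfrac12\theta^{2+\beta}\big(D\rho_j^{2+\beta}+C\rho_j^{5/2}\big)+C\rho_j^{5/2}\le D\rho_{j+1}^{2+\beta}
\]
for $D$ large, since $\beta\le1/2$.

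It follows that $|P_{j+1}-P_j|\le C\rho_j^{2+\beta}$ on $Q_{\rho_{j+1}}$. By scaling and the equivalence of norms on polynomials, $|P_{j+1}-P_j|\le C\rho_j^\beta\rho^2$ on $Q_\rho$ for every $\rho\ge\rho_{j+1}$. Let $P$ be the last $P_j$ with $\rho_j\ge r$ if $r>0$, and the limit of the $P_j$ if $r=0$. If $\rho\ge r$ and $\rho_{j+1}<\rho\le\rho_j$, summing the differences from index $j$ onwards gives the assertion.
\end{proof}

The next lemma compares second differences at two points on a scale $r$ that may be much smaller than the distance between the points.

\begin{lemma}\label{lem:two}
Let $z=(t,x,i)$ and $z'=(t+\eta,x',i)$ be $(R,r)$-good, where $0<r\le\sqrt\eta\le\rho_0/(R+1)$. Suppose that
\[
x'=x+\gamma(z)\xi_0+\zeta_0,\qquad|\xi_0|\le R\sqrt\eta,\qquad|\zeta_0|\le R\eta .
\]
Then $|\Delta_{\gamma(z')\xi}V(z')-\Delta_{\gamma(z)\xi}V(z)|\le C\eta^{\beta/2}r^2$ for all $|\xi|\le r$.
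\end{lemma}
\begin{proof}
Let $N$ and $N'$ be the matrices given by Lemma \ref{lem:exp} at $z$ and $z'$. Use that lemma with $\rho=(R+1)\sqrt\eta$. For $|\xi|\le\sqrt\eta$ it gives
\begin{align*}
\Delta_{\gamma(z)\xi}V(t+\eta,x+\gamma(z)\xi_0,i)&=N\xi\cdot\xi+O(\eta^{1+\beta/2}),\\
\Delta_{\gamma(z')\xi}V(z')&=N'\xi\cdot\xi+O(\eta^{1+\beta/2}).
\end{align*}
We have $|\gamma(z)-\gamma(z')|\le C\sqrt\eta$. So the corresponding points in these two second differences are within $C\eta$ of each other, and all lie within $C\sqrt\eta$ of $x'$. Second differences ignore affine functions. By \eqref{lip} at $z'$, the two left sides therefore differ by $O(\eta^{5/4})$. Hence $|N-N'|\le C\eta^{\beta/2}$. Now use Lemma \ref{lem:exp} at both points with $\rho=r$, and note that $r^\beta\le\eta^{\beta/2}$.
\end{proof}

\subsection{Estimates on a Short Time Window}
Fix a regular $x_0$ and $T'<T$. Let $\lambda$ be a large parameter, and put $\eta=\lambda^{-4}$. A \emph{configuration} consists of a number $r$, a stopping time $\tau$, and one or two admissible controls, subject to
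\begin{equation}\label{config}
0<r\le\lambda^{-2}=\sqrt\eta,\qquad\tau\le T',\qquad\epsilon(u)\le r^2/\lambda\ \text{ for each control}.
\end{equation}
In Lemma \ref{lem:window} it also includes the matrix $S$ described there. The window is $[\tau,\tau']$, where $\tau'=\tau+\eta$.

For a random variable $X$ and a number $c>0$, both depending on the configuration, we write
\begin{align*}
X=\Op(c)\quad&\text{if}\quad\lim_{A\to\infty}\limsup_{\lambda\to\infty}\ \sup\PP(|X|>Ac)=0,\\
X=\op(c)\quad&\text{if}\quad\lim_{\lambda\to\infty}\ \sup\PP(|X|>\nu c)=0\quad\text{for all }\nu>0 .
\end{align*}
The suprema run over all configurations. We use three elementary facts.
\begin{enumerate}
\item[(a)] If a continuous local martingale starts at $0$ and has quadratic variation $\Op(c^2)$, then its supremum is $\Op(c)$. The same holds with $\op$.
\item[(b)] If $X\ge0$ and $E_\tau X=\op(c)$, then $X=\op(c)$.
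\item[(c)] If $X=\op(1)$ and $E_\tau X^2=\Op(1)$, then $E_\tau|X|=\op(1)$. This follows from $E_\tau|X|\le\nu+(E_\tau X^2)^{1/2}\,\PP(|X|>\nu\,|\,\mathcal G_\tau)^{1/2}$.
\end{enumerate}
The chain jumps in the window with probability $O(\eta)$. By \eqref{mom} and \eqref{flow}, $\sup|x|=\Op(1)$ and
\begin{equation}\label{basic}
\Psi+\sup_{\tau\le t\le\tau'}\big(|x(t)-x(\tau)|+|\gamma(z(t))-\gamma(z(\tau))|\big)=\Op(\sqrt\eta).
\end{equation}

\begin{lemma}\label{lem:window}
Let $S$ be a $\mathcal G_\tau$-measurable $n\times n$ matrix such that every point of $SB_1$ is within $\lambda^{-1/2}$ of $\gamma(z(\tau))B_1$. Then, with $\hat u=\hat u_{r^3}$,
\[
\int_{B_1}\int_\tau^{\tau'}\big|u(t)-\hat u(t,x^{rSa}(t),\alpha(t))\big|^2dt\,da=\op(r^2).
\]
\end{lemma}
\begin{proof}
Note that $|S|\le C(1+|x(\tau)|)=\Op(1)$. For $y=rSa$, put
\[
\mathcal X(y)=\int_\tau^{\tau'}f(t,x^y,u,\alpha)dt+V(\tau',x^y(\tau'),\alpha(\tau'))-V(\tau,x(\tau)+y,\alpha(\tau)).
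\]
By \eqref{regret}, fact (b) and the symmetry of $B_1$, it suffices to bound $E_\tau\int_{B_1}(\mathcal X(y)+\mathcal X(-y))da$ from above by $\op(r^2)$.

Let $\tilde y=\frac12(x^y(\tau')-x^{-y}(\tau'))$. The points $x^{\pm y}(\tau')$ differ from $x(\tau')\pm\tilde y$ by $\frac12(x^y+x^{-y}-2x)(\tau')$. By \eqref{sym} and the Lipschitz property of $V$,
\[
E_\tau[\mathcal X(y)+\mathcal X(-y)]\le2E_\tau\mathcal X(0)+E_\tau\big[\Delta_{\tilde y}V(z(\tau'))-\Delta_yV(z(\tau))\big]+C\sqrt\eta\,|y|^2 .
\]
By the submartingale property, $E_\tau\mathcal X(0)$ is nonnegative and has mean at most $\epsilon(u)\le r^2/\lambda$. So it is $\op(r^2)$. It remains to prove that $E_\tau X=\op(1)$, where
\[
X=r^{-2}\int_{B_1}\big[\Delta_{\tilde y}V(z(\tau'))-\Delta_yV(z(\tau))\big]^+da .
\]

By \eqref{prop1} and the monotonicity of $\Theta$ in $\rho$,
\begin{equation}\label{thetaop}
\Theta(z(\tau),Dr)+\Theta(z(\tau'),Dr)=\Op(r^2)\quad\text{whenever }1\le D=\Op(1).
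\end{equation}
We have $\Delta_{\tilde y}V\le2C_0|\tilde y|^2$, $E_\tau|\tilde y|^4\le C|y|^4$ and $-\Delta_yV(z(\tau))\le g_{z(\tau)}(y)$. Hence $E_\tau X^2=\Op(1)$. By fact (c), we only have to show that $X=\op(1)$.

For $a\in B_1$, choose $|\xi|\le r$ with $|y-\gamma(z(\tau))\xi|\le r\lambda^{-1/2}$. If $r|S|\le1$, then $|\tilde y-y|\le\Psi|y|$. So \eqref{basic} gives $|\tilde y-\gamma(z(\tau'))\xi|=\op(r)$, uniformly in $a$. By \eqref{lipdelta} and \eqref{thetaop}, again uniformly in $a$,
\begin{equation}\label{reduce}
\Delta_{\tilde y}V(z(\tau'))-\Delta_yV(z(\tau))=\Delta_{\gamma(z(\tau'))\xi}V(z(\tau'))-\Delta_{\gamma(z(\tau))\xi}V(z(\tau))+\op(r^2).
\end{equation}
Next, write $x(\tau')=x(\tau)+\gamma(z(\tau))\xi_0+\zeta_0$, where
\[
\xi_0=\int_\tau^{\tau'}\Sigma(z(\tau),u)dW,\qquad
\zeta_0=\int_\tau^{\tau'}b(z(t),u)dt+\int_\tau^{\tau'}\big(\sigma(z(t),u)-\sigma(z(\tau),u)\big)dW .
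\]
By \eqref{basic} and fact (a), $\xi_0=\Op(\sqrt\eta)$ and $\zeta_0=\Op(\eta)$. By \eqref{prop2}, $\Theta^*(z(\tau),r)$ and $\Theta^*(z(\tau'),r)$ are $\Op(1)$.

Thus, given $\nu>0$, there is $R$ such that for all large $\lambda$ the points $z(\tau)$ and $z(\tau')$ satisfy the hypotheses of Lemma \ref{lem:two} with probability at least $1-\nu$. On that event, the difference on the right of \eqref{reduce} is at most $C_R\eta^{\beta/2}r^2$ for all $a$. Hence $X=\op(1)$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $x,x'$ be the states of two controls $u,u'$, and put $\delta=x'-x$. For every $\nu>0$ and all sufficiently large $\lambda$, every configuration satisfies
\[
\PP\Big(|\delta(\tau)|\le\frac r{8\lambda}\ \text{ and }\ \Big[\sup_{[\tau,\tau']}|\delta|\ge\lambda r\ \text{ or }\int_\tau^{\tau'}|u-u'|^2dt>r^2\Big]\Big)\le\nu .
\]
\end{lemma}
\begin{proof}
We work on the event $\Omega_0=\{|\delta(\tau)|\le r/(8\lambda)\}\in\mathcal G_\tau$. Let $z(t)$ refer to the first state, and put
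\[
\gamma_0=\gamma(z(\tau)),\qquad S=(\gamma_0\gamma_0^\intercal+\lambda^{-2}\mathrm{Id})^{1/2},\qquad\bar\delta(t)=r^{-1}S^{-1}\delta(t).
\]
Then $|S|=\Op(1)$, $|S^{-1}|\le\lambda$, $|S^{-1}\gamma_0|\le1$ and $|\bar\delta(\tau)|\le1/8$. The identity
\[
Sa=\gamma_0(\gamma_0^\intercal S^{-1}a)+\lambda^{-2}S^{-1}a
\]
shows that every point of $SB_1$ is within $1/\lambda$ of $\gamma_0B_1$. On $\Omega_0$, the value of $\gamma$ at the second state differs from $\gamma_0$ by at most $C/\lambda$. So for large $\lambda$, Lemma \ref{lem:window} applies to both controls, with the same matrix $S1_{\Omega_0}$ and the same function $\hat u$.

\emph{Step 1: the controls are close.} For $a\in B_1$, put
\[
Y_t(a)=r^{-1}S^{-1}\big(x^{rSa}(t)-x(t)\big),
\]
and define $Y'_t$ in the same way from the second control. If $r|S|\le1$, then $|D_aY_t-\mathrm{Id}|\le\lambda|S|\Psi=\Op(1/\lambda)$. So, with probability tending to one, $Y_t-\mathrm{id}$ and $Y'_t-\mathrm{id}$ are $\frac14$-Lipschitz throughout the window. They vanish at $0$. Both $Y_t$ and $Y'_t$ are then injective, their Jacobians are at most $2^n$, and their images contain $B_{3/4}$ by the contraction principle.

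Suppose that $|\bar\delta(t)|\le1/4$. For every $c\in B_{1/2}$, the point $x(t)+rSc$ then equals both $x^{rSa}(t)$ and $(x')^{rSa'}(t)$ for some $a,a'\in B_1$. Compare $u(t)$ and $u'(t)$ with the value of $\hat u$ at this point, integrate over $c$, and change variables. We obtain
\[
|u(t)-u'(t)|^2\le C_n\int_{B_1}\Big(\big|u(t)-\hat u(t,x^{rSa}(t),\alpha(t))\big|^2+\big|u'(t)-\hat u(t,(x')^{rSa}(t),\alpha(t))\big|^2\Big)da ,
\]
where $C_n$ depends only on $n$. Let $\vartheta=\inf\{t\ge\tau:|\bar\delta(t)|\ge1/4\}\wedge\tau'$. Lemma \ref{lem:window} gives
\begin{equation}\label{close}
\int_\tau^\vartheta|u-u'|^2dt=\op(r^2).
\end{equation}

\emph{Step 2: the states stay close.} On $[\tau,\vartheta]$ we have $|\delta|\le r|S|$. The drift of $\bar\delta$ is therefore bounded by
\[
C\lambda\big(|S|+(1+|x|)\,r^{-1}|u-u'|\big).
\]
By the Cauchy--Schwarz inequality and \eqref{close}, its integral is $\Op(\lambda\sqrt\eta)=\op(1)$. By (A2), the diffusion coefficient of $\delta$ is
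\[
\big[\sigma(t,x',u',\alpha)-\sigma(t,x,u',\alpha)\big]+\gamma(z(t))\big[\Sigma(z(t),u')-\Sigma(z(t),u)\big].
\]
By \eqref{basic}, uniformly on the window,
\[
|S^{-1}\gamma(z(t))|\le1+\lambda|\gamma(z(t))-\gamma_0|=\Op(1).
\]
Hence the quadratic variation of $\bar\delta$ on $[\tau,\vartheta]$ is
\[
\Op(\lambda^2\eta)+\Op(1)\,r^{-2}\int_\tau^\vartheta|u-u'|^2dt=\op(1).
\]
By fact (a), $\sup_{[\tau,\vartheta]}|\bar\delta-\bar\delta(\tau)|=\op(1)$. Outside an event whose probability tends to zero, $|\bar\delta|$ therefore stays below $1/4$, so that $\vartheta=\tau'$ and $|\delta|\le r|S|<\lambda r$ on the window. Together with \eqref{close}, this proves the lemma.
\end{proof}

\section{Proof of the Main Theorems}
\subsection{Proof of Theorem \ref{thm:exist}}
\emph{Regular points.} The function $v$ is Lipschitz and semiconcave. By Alexandrov's theorem (see \cite[Theorem 2.3.1]{CSi}) it has a second order expansion at almost every point. Such a point is regular: the expansion handles small $a$, and the Lipschitz bound handles the others.

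Suppose that $\gamma(0,x_0,i_0)$ has rank $n$. Then $\sigma\sigma^\intercal(0,x,u_0,i_0)$ is uniformly positive definite for $x$ near $x_0$. By \eqref{subsol} and \eqref{phibounds}, we have $\tr(\sigma\sigma^\intercal\phi^\mu_{xx})\ge-C$ and $\phi^\mu_{xx}\le C\,\mathrm{Id}$ there. So $\phi^\mu_{xx}(0,\cdot,i_0)$ is bounded near $x_0$, uniformly in $\mu$. Letting $\mu\to0$ shows that $x_0$ is regular. This proves (i).

\medskip
\emph{Near-optimal states are close.} Let $x_0$ be regular, $T'<T$ and $\nu>0$. We claim that there is $C$ such that, whenever $\varepsilon>0$ and $\epsilon(u),\epsilon(u')\le\varepsilon$,
\begin{equation}\label{cauchy}
\PP\Big(\sup_{t\le T'}|x(t)-x'(t)|>C\sqrt\varepsilon\Big)\le2\nu .
\end{equation}
Fix $\lambda$ as in Lemma \ref{lem:sep}, with $T'+\eta<T$, and an integer $K\ge2T/\eta$. For $0\le j\le K$, put
\[
r_j=(8\lambda^2)^j\sqrt{\lambda\varepsilon},\qquad d_j=\frac{r_j}{8\lambda},\qquad\tau_j=\inf\{t:|\delta(t)|\ge d_j\},
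\]
with $\inf\emptyset=\infty$. Then $d_{j+1}=\lambda r_j$. We may assume that $r_K\le\lambda^{-2}$. Otherwise $\varepsilon$ is bounded below, and \eqref{cauchy} follows from \eqref{mom}.

Apply Lemma \ref{lem:sep} with $r=r_j$ and $\tau=\tau_j\wedge T'$. Each of the events
\[
A_j=\{\tau_j\le T',\ \tau_{j+1}\le\tau_j+\eta\},\qquad0\le j<K,
\]
has probability at most $\nu$. On $\{\tau_K\le T'\}$, at most $T/\eta\le K/2$ of the gaps $\tau_{j+1}-\tau_j$ exceed $\eta$. So at least $K/2$ of the $A_j$ occur there. Therefore
\[
\frac K2\,\PP(\tau_K\le T')\le\sum_{j<K}\PP(A_j)\le K\nu .
\]
Since $d_K$ is a constant multiple of $\sqrt\varepsilon$, this is \eqref{cauchy}.

\medskip
\emph{Near-optimal controls are close.} Keep $T'$, $\nu$ and $\lambda$, and fix $r\in(0,\lambda^{-2}]$ with $r^2\le\nu\eta$. Let $D$ be the diameter of $U$. For small $\varepsilon$ we have $\varepsilon\le r^2/\lambda$, and \eqref{cauchy} shows that $\sup_{t\le T'}|\delta(t)|\le r/(8\lambda)$ with probability at least $1-2\nu$. Lemma \ref{lem:sep} at the deterministic times $j\eta\le T'$ then gives
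\[
E\int_{j\eta}^{(j+1)\eta}|u-u'|^2dt\le r^2+3\nu\eta D^2\le\nu\eta(1+3D^2).
\]
These windows cover $[0,T']$ and lie in $[0,T]$. Hence, for small $\varepsilon$,
\[
E\int_0^T|u-u'|^2dt\le\nu T(1+3D^2)+(T-T')D^2 .
\]
As $\nu$ and $T'$ are arbitrary, every minimizing sequence is a Cauchy sequence in $L^2$.

By the definition of $v$, there is a minimizing sequence of strong controls. Its limit $\bar u$ is $U$-valued and strong. By (A1) and the boundedness of $U$, the functional $J$ is continuous in $L^2$, so $\bar u$ is optimal. Interlacing this sequence with any other minimizing sequence shows that the latter also converges to $\bar u$. This includes a constant sequence given by an optimal control, so (ii) is proved. For (iii), take $u'=\bar u$ and $\varepsilon=\epsilon(u)$ in \eqref{cauchy}, with $\nu/2$ in place of $\nu$. The case $\epsilon(u)=0$ is covered by uniqueness. \qed

\subsection{Proof of Theorem \ref{thm:verif}}
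\emph{Proof of (i).} A point $z\in\mathcal Z$ is $(R,0)$-good for some $R$, and its only supergradient is $p=V_x(z)$. Let $N$ be given by Lemma \ref{lem:exp} with $r=0$. Then
\[
N\xi\cdot\xi=\lim_{\rho\to0}\rho^{-2}\Delta_{\rho\gamma\xi}V(z),
\]
and the right side depends on $\xi$ only through $\gamma\xi$. So $N=\gamma^\intercal M\gamma$ with $M=(\gamma^+)^\intercal N\gamma^+$, where $\gamma^+$ is the Moore--Penrose inverse. The Hamiltonian depends on $M$ only through $\tr(\sigma\sigma^\intercal M)=\tr(\Sigma\Sigma^\intercal N)$. The functions $V_x$, $N$ and $M$ are Borel, and hence so is $\mathbf u$.

\medskip
\emph{Proof of (ii).} For $z\in\mathcal Z$, put
\[
\Gamma(z,u)=G(z,u,V_x(z),M(z))-G(z,\mathbf u(z),V_x(z),M(z))
=\ell(u)+\tfrac12\tr\big(\Sigma\Sigma^\intercal(z,u)N\big)-F(N).
\]
This function is nonnegative, Lipschitz in $u$, and zero only at $u=\mathbf u(z)$. We claim that every admissible pair with $z(t)\in\mathcal Z$ almost everywhere satisfies
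\begin{equation}\label{identity}
J(u)-v(x_0)=E\int_0^T\Gamma(z(t),u(t))dt .
\end{equation}
As in the viscosity verification theorem of \cite{GSZ}, we differentiate the value along the trajectory. Put
\[
\mathcal D_{t,s}=E_t\Big[\int_t^{t+s}f(z(\theta),u(\theta))d\theta+V(z(t+s))\Big]-V(z(t)).
\]
We have $0\le\mathcal D_{t,s}\le Cs(1+|x(t)|^2)$. The lower bound is the submartingale property. The upper bound follows from semiconcavity, the Lipschitz bound in time, and the probability $O(s)$ of a jump. So
\[
\chi(t)=E\Big[\int_0^tf(z(\theta),u(\theta))d\theta+V(z(t))\Big]
\]
is Lipschitz, with $\chi(0)=v(x_0)$ and $\chi(T)=J(u)$.

At a point $z\in\mathcal Z$, Lemma \ref{lem:exp} gives $P(0,0)=0$ and
\[
|\hat V(s,\xi)-P(s,\xi)|\le C_z(s+|\xi|^2)^{1+\beta/2}
\]
for small $s$ and all $\xi$. For large $\xi$ this holds because both functions grow at most quadratically. The proof of \eqref{freeze} is valid conditionally on $\mathcal G_t$. Apply it at $z(t)$, from the origin of $Q_\rho$, with $\rho=\sqrt s$. Replacing $\hat V$ by $P$ and using It\^o's isometry, we find on $\{z(t)\in\mathcal Z\}$ that
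\[
\mathcal D_{t,s}=E_t\int_t^{t+s}\Gamma(z(t),u(\theta))d\theta+O(s^{1+\beta/2}),
\]
with a finite $\mathcal G_t$-measurable constant. For almost every $t$, Lebesgue's differentiation theorem gives $s^{-1}E\int_t^{t+s}|u(\theta)-u(t)|d\theta\to0$. Thus $\mathcal D_{t,s}/s\to\Gamma(z(t),u(t))$ in probability for almost every $t$. Dominated convergence gives $\chi'(t)=E\,\Gamma(z(t),u(t))$ almost everywhere, and \eqref{identity} follows.

If \eqref{nsc} holds, then \eqref{identity} shows that $u$ is optimal. Conversely, let $u$ be optimal. By \eqref{prop2} with $r=0$, we have $z(t)\in\mathcal Z$ almost surely for each $t<T$. Then \eqref{identity} forces $\Gamma(z(t),u(t))=0$ almost everywhere, which is \eqref{nsc}. The statement on the closed-loop equation now follows from Theorem \ref{thm:exist}(ii). \qed

\section{Conclusion}
Under (A1)--(A3), a regime-switching problem with a controlled and possibly degenerate diffusion coefficient has a unique optimal control for almost every initial state. This control is strong, attracts all minimizing sequences, and is characterized by the pointwise condition \eqref{nsc}. Where the weak SMP of \cite{LZ} applies, it is the weak extremal of least cost.

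Some questions remain open. Assumption (A2) excludes controls that switch the noise off, as those in the examples of \cite{LZ} can. We do not know whether it can be dropped while strong convexity in the variance is kept. We also do not know whether H\"ormander's condition makes every initial state regular. Finally, the proof uses the Markov structure and does not cover general random coefficients.

\end{document}
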